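# Terminal Stopping Criteria for Stochastic Gradient Descent on Bottou-Curtis-Nocedal Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small gradient does not show that Stochastic Gradient Descent (SGD) has finished, because the run may be crossing a plateau. We call a stopping criterion *terminal* if, on every Bottou-Curtis-Nocedal problem with given smoothness and variance constants, there is probability at most $\delta$ that it is triggered and the continued run later moves farther than $r$. We construct such a criterion from the gradients that SGD has already computed. For nonincreasing scalar Robbins-Monro rates $\alpha_k$, we then characterize when one can work. Consider coercive problems with noise in all directions and a linear error bound at each stationary point. Some terminal criterion is triggered almost surely on all of them if and only if
$$\liminf_{k\to\infty}\frac{\log(1/\alpha_k)}{\alpha_0+\cdots+\alpha_{k-1}}=0 .$$
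Thus $k^{-\gamma}$ with $1/2<\gamma<1$ permits certification, whereas $c/k$ does not for any $c$. For the former rates, our criterion stops within order $(\delta r^2)^{-1/(2\gamma-1)}$ iterations as $r\to0$. This order is optimal when $\delta$ is small and the variance bound has slack. Finally, in high dimension, some convex quadratics take exponentially long to certify, and some convex functions with a unique but degenerate minimizer cannot be certified at small $r$ and $\delta$ under any such schedule.

## 1 Introduction

Many estimation and learning tasks take the form
$$\min_{\theta\in\mathbb R^p}F(\theta),\qquad F(\theta)=\mathbb E[f(\theta,X)],$$
and are solved by SGD. Whoever runs SGD must decide when to end the run, and would like to know that continuing it would change little.

Patel [15] studied this decision on the Bottou-Curtis-Nocedal (BCN) class [8]. He proposed two criteria that test for a small gradient with fresh samples, and analyzed their triggering and their false negatives. He asked whether criteria can reuse the gradients of the run, whether false positives can be controlled, and whether the point reached is a minimizer. He also observed that approximate stationarity does not prevent SGD from leaving a point later.

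Whether SGD will leave is a question about the entire future of the run. Even when the iterates converge, their last large movement is not a stopping time. We show that it can nevertheless be bounded by one, and we identify the limits of doing so.

1. **False positive control.** We give a criterion that uses only the run, its schedule and the BCN constants. On every BCN problem, with probability at least $1-\delta$, it either never stops or returns a ball of diameter at most $r$ containing a local minimizer and *all future iterates* (Theorem 2).
2. **An exact condition for triggering.** Under the condition in the abstract, the criterion is triggered almost surely on coercive problems with noise in all directions and a linear error bound at stationary points (Theorem 3). If a nonincreasing scalar Robbins-Monro schedule violates the condition, then every terminal criterion can fail to stop on a quadratic (Theorem 4).
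3. **The cost.** For $\alpha_k\propto(k+1)^{-\gamma}$ and $r\to0$, the criterion needs order $(\delta r^2)^{-1/(2\gamma-1)}$ iterations. No terminal criterion improves this order when $\delta\le1/32$ and the variance bound has slack (Theorems 3 and 5).
4. **The role of geometry.** Certifying the minimizer of a shallow isotropic quadratic takes time exponential in $p$. For a small multiple of $\|\theta\|^4$ near the origin and $p\ge6$, no criterion is triggered almost surely once $r$ and $\delta$ are small (Theorem 6).

In §2 we list notation. In §3 we discuss earlier work and the obstacles. In §4 we state the conditions and the main theorem. In §5 we analyze how SGD explores the neighborhood of its limit. In §6 we define and analyze the criterion. In §7 we prove the lower bounds, and in §8 we conclude.

## 2 Nomenclature

| Symbol | Meaning |
|---|---|
| $\dot F,\ \dot f$ | Deterministic and stochastic gradients |
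| $\beta_k,\ M_k$ | Iterates and matrix-valued learning rates |
| $g_k,\ \xi_k$ | $g_k=\dot f(\beta_k,X_{k+1})$ and $\xi_k=g_k-\dot F(\beta_k)$ |
| $\mathcal F_k$ | The $\sigma$-algebra generated by $X_1,\dots,X_k$ |
| $t_k,\ S_k$ | $t_k=\sum_{i<k}\alpha_i$ and $S_k=\sum_{i\ge k}\alpha_i^2$ |
| $C,\ C_1,\ C_2$ | Smoothness and noise constants |
| $K,\ c$ | Positive constants that may change between lines |

Norms are Euclidean, balls are closed, and a prime on a vector denotes transposition.

## 3 Challenges of Terminal Stopping Criteria

### 3.1 What Earlier Guarantees Certify

Classical criteria build asymptotic confidence regions around a root assumed to be stable [18, 20]. Recent nonconvex criteria have finite-sample guarantees. Aolaritei and Jordan [1] certify a weighted average of past squared gradient norms. Gürbüzbalaban, Kutbay and Aybat [12] certify the stationarity residual of the returned point using fresh samples. Neither certificate constrains the future of the run.

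The closest results about the future are lock-in estimates, such as [7] and [13, Theorem 4]. They show that SGD is likely to remain near a stable point once it is sufficiently close. A user cannot apply them without knowing that such a point is nearby. We verify a hypothesis of this kind from the run itself. To our knowledge, neither such a criterion on the BCN class nor a characterization of the schedules admitting one has appeared before.

### 3.2 Three Obstacles

First, a Lipschitz gradient allows a narrow descending channel to leave an apparent minimizer. An estimated Hessian cannot exclude such a channel. The run has to surround its limit, although we do not get to choose its query points.

Second, a run that approaches its limit from one side reveals nothing about the other side. The schedule must decay slowly enough for the noise to dominate the initial error.

Third, a variance bound permits rare large jumps. A well at the scale that SGD currently explores need not contain the future run. We therefore map a well at one time and use the map much later, when the remaining noise is too weak to leave it.

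## 4 Conditions and Main Result

### 4.1 Conditions on the Problem

Fix $C>0$, $C_1>0$ and $C_2\ge0$.

> **(BCN)** $F$ is bounded below and $\dot F$ is $C$-Lipschitz. For every $\theta$, $\mathbb E\dot f(\theta,X)=\dot F(\theta)$ and $\mathbb E\|\dot f(\theta,X)-\dot F(\theta)\|^2\le C_1+C_2\|\dot F(\theta)\|^2$.

The next two conditions are needed only for triggering. The criterion does not use their constants.

> **(E)** For each compact set there is $s>0$ such that $\mathbb E|u'(\dot f(\theta,X)-\dot F(\theta))|\ge s$ for all $\theta$ in the set and all unit vectors $u$.

> **(R)** For each stationary point $\theta^*$ there is $\mu>0$ such that $\|\dot F(\theta)\|\ge\mu\|\theta-\theta^*\|$ near $\theta^*$.

Condition (E) is the usual excitation condition [9, 16]. Under (R), stationary points are isolated, and hence countable.

Condition (R) is generic in a standard sense (compare [10]). Let $Z$ be the set where $\dot F$ is not differentiable or has a singular derivative. Rademacher's theorem and the area formula [11] show that $\dot F(Z)$ is Lebesgue null. For every $v\notin\dot F(Z)$, the function $F(\theta)-v'\theta$ satisfies (R).

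### 4.2 Conditions on the Method

Let $X_1,X_2,\dots$ be independent copies of $X$, let $\beta_0$ be deterministic, and set
$$\beta_{k+1}=\beta_k-M_kg_k .$$

> **(L1)** $M_k$ is symmetric and $\mathcal F_k$-measurable, and $\kappa^{-1}\alpha_kI\preceq M_k\preceq\alpha_kI$. Here $\kappa\ge1$, and $\{\alpha_k\}$ is deterministic, positive and nonincreasing.

> **(L2)** $S_0<\infty$ and $t_k\to\infty$.

> **(L3)** $\liminf_k\log(1/\alpha_k)/t_k=0$. Equivalently, $\sup_k\alpha_ke^{t_k/T}=\infty$ for every $T>0$.

Condition (L3) holds whenever $k\alpha_k\to\infty$. It fails for $\alpha_k=c/(k+k_0)$.

### 4.3 The Characterization

A *stopping criterion* $\tau$ decides whether to stop at time $k$ from $\beta_0,\dots,\beta_k$, from $g_0,\dots,g_{k-1}$, and possibly from independent randomization. Iterates after $\tau$ are those of the continued run.

**Definition.** For $r>0$ and $\delta\in(0,1)$, a criterion is *$(r,\delta)$-terminal* if, for every problem satisfying (BCN) and every $\beta_0$,
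$$\mathbb P\Big[\tau<\infty,\ \sup_{k\ge\tau}\|\beta_k-\beta_\tau\|>r\Big]\le\delta .$$

**Theorem 1.** *Let $M_k=\alpha_kI$ satisfy (L1) and (L2), and fix $p$, $r$ and $\delta$. The following are equivalent.*

1. *Condition (L3) holds.*
2. *Some $(r,\delta)$-terminal criterion is triggered with probability one, from every $\beta_0$, on every coercive problem satisfying (BCN), (E) and (R).*

Theorems 2 and 3 prove sufficiency, and they allow matrix-valued rates. Theorem 4 proves necessity.

## 5 Strong Convergence and Local Exploration

We first recall why the iterates converge. We then select long windows on which the learning rate is nearly constant. On these windows, SGD lies at the scale of its noise and can reach every small region at that scale.

### 5.1 Strong Convergence

The following is essentially due to Bertsekas and Tsitsiklis [4].

**Lemma 1.** *Under (BCN), (L1) and (L2), $\dot F(\beta_k)\to0$ almost surely. If $F$ is coercive, the iterates are almost surely bounded. Under (R), almost every bounded run converges to a stationary point.*

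*Proof.* For all large $k$, smoothness gives
$$\mathbb E[F(\beta_{k+1})\mid\mathcal F_k]\le F(\beta_k)-\frac{\alpha_k}{2\kappa}\|\dot F(\beta_k)\|^2+\frac{CC_1}{2}\alpha_k^2 .$$
By supermartingale convergence, $F(\beta_k)$ converges and $\sum\alpha_k\|\dot F(\beta_k)\|^2<\infty$. This gives boundedness for coercive $F$. It also makes the conditional variances of $M_k\xi_k$ summable, so $\sum M_k\xi_k$ converges.

By Cauchy-Schwarz, $\|\beta_l-\beta_k\|\to0$ uniformly over indices $l$ with $t_k\le t_l<t_k+1$. The rates over these indices sum to at least one, so the smallest gradient norm among them tends to zero. Lipschitz continuity gives $\dot F(\beta_k)\to0$.

A bounded sequence with vanishing increments has a connected set of limit points. Under (R), that set is a single point. ∎

### 5.2 Windows

For the rest of §5 and throughout §6, assume (BCN) and (L1)–(L3). For $j\ge1$, define
$$n_j=\min\{n:\alpha_n\exp(2^{-j}t_n)\ge e^2\alpha_0\},\qquad m_j=\min\{k:t_k\ge t_{n_j}-2^j\},$$
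$$a_j=\alpha_{n_j},\qquad \ell_j=n_j-m_j,\qquad L_j=\lceil1/a_j\rceil .$$
Condition (L3) makes $n_j$ finite. This choice of record times is in the spirit of Pólya peaks. Minimality of $n_j$ gives
$$\alpha_k\le a_j\exp\big(2^{-j}(t_{n_j}-t_k)\big)\qquad(k\le n_j).\tag{1}$$
Consequently $a_j\le\alpha_k\le ea_j$ for $m_j\le k\le n_j$.

Since $t_{n_j}\ge2^{j+1}$, we have $m_j\to\infty$. Moreover, $2^j-\alpha_0\le t_{n_j}-t_{m_j}\le2^j$ and $a_j(t_{n_j}-t_{m_j})\le S_0$. Hence, for large $j$,
$$a_j\ell_j\asymp2^j,\qquad a_j=O(2^{-j}),\qquad L_j/\ell_j=O(2^{-j}).\tag{2}$$
In particular, $I_j=\{k:m_j\le k<n_j-L_j\}$ eventually has at least $\ell_j/2$ elements.

### 5.3 Reaching the Scale of the Noise

For the rest of §5, also assume (E) and (R). Fix a stationary point, and translate so that it is $0$ and $F(0)=0$. Choose a ball $B$ of radius $r_0$ about $0$ on which the inequalities in (E) and (R) hold and $\mathbb E\|\dot f(\theta,X)\|^2\le\sigma^2$. With $\Lambda=C/(2\mu^2)$,
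$$|F(\theta)|\le\tfrac C2\|\theta\|^2\le\Lambda\|\dot F(\theta)\|^2\qquad(\theta\in B).\tag{3}$$
If $0$ is a local minimizer, then $0\le F(\theta-\dot F(\theta)/C)\le F(\theta)-\|\dot F(\theta)\|^2/(2C)$ near $0$. In that case, shrink $B$ so that
$$F(\theta)\ge\frac{\mu^2}{2C}\|\theta\|^2\qquad(\theta\in B).\tag{4}$$

**Lemma 2.** *There is $A>0$ such that, almost surely on $\{\beta_k\to0\}$, $F(\beta_k)>-A\alpha_k$ for all large $k$.*

*Proof.* For $h>0$, let $\psi(y)=h/\max(-y,h)$. Suppose that $\theta\in B$ and $d=-F(\theta)>h$. For an arbitrary increment $\Delta$, put $z=\|\dot F(\theta)\|\|\Delta\|/d$. We claim that
$$\psi(F(\theta+\Delta))\le\frac hd+\frac h{d^2}\dot F(\theta)'\Delta+K_0z^2,\tag{5}$$
where $K_0$ depends only on $C\Lambda$.

Indeed, $F(\theta+\Delta)\le-d(1-x)$, where $x=(\dot F(\theta)'\Delta+C\|\Delta\|^2/2)/d$. By (3), the quadratic part of $x$ is at most $C\Lambda z^2/2$. Define $z_0>0$ by $z_0+C\Lambda z_0^2/2=1/2$. If $z\le z_0$, then $|x|\le z/(2z_0)\le1/2$, and (5) follows from $(1-x)^{-1}\le1+x+2x^2$. If $z>z_0$, the right side of (5) is at least $K_0z^2-z\ge1$ for large $K_0$. This proves the claim.

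Take $h=\kappa K_0\sigma^2\alpha_n$. By (5), the process $\psi(F(\beta_k))$, $k\ge n$, is a supermartingale until $\beta_k\notin B$ or $F(\beta_k)\ge-h$.

Let $E_m$ be the event that the run stays in $B$ from time $m$ and converges to $0$. For $n\ge m$, the stopped process reaches $1$ on $E_m$. Thus $\mathbb P[E_m\mid\mathcal F_n]\le1/2$ whenever $F(\beta_n)\le-2h$. By Lévy's zero-one law, this conditional probability tends to one on $E_m$. Take $A=2\kappa K_0\sigma^2$ and a union over $m$. ∎

Fix $m$ and define
$$\zeta=\inf\{k\ge m:\beta_k\notin B\ \text{ or }\ F(\beta_k)\le-A\alpha_k\}.$$
By Lemma 2, the events $\{\zeta=\infty\}$, which increase with $m$, cover $\{\beta_k\to0\}$ up to a null set.

**Lemma 3.** *There is $K$ such that, for all large $j$,*
$$\sum_{k=m_j}^{n_j-1}\mathbb E\big[\|\beta_k\|^2\mathbf 1[k<\zeta]\big]\le Ka_j\ell_j .\tag{6}$$
*If $0$ is a local minimizer, then also*
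$$\mathbb E\big[\|\beta_k\|^2\mathbf 1[k<\zeta]\big]\le Ka_j\qquad\text{for every }k\ge m_j .\tag{7}$$

*Proof.* Put $A_1=A+\kappa\sigma^2/2$ and $Z_k=(F(\beta_k)+A_1\alpha_k)\mathbf 1[k<\zeta]\ge0$ for $k\ge m$. On $\{k<\zeta\}$, consider
$$Y_k=F(\beta_k)+A_1\alpha_k-\dot F(\beta_k)'M_kg_k+\frac C2\alpha_k^2\|g_k\|^2+\frac{\alpha_k\|\dot F(\beta_k)\|^2\|g_k\|^2}{2\kappa\sigma^2}.$$
The arithmetic-geometric mean inequality gives $Y_k\ge F(\beta_k)+A\alpha_k\ge0$. Smoothness gives $Y_k\ge F(\beta_{k+1})+A_1\alpha_{k+1}$. Hence $Z_{k+1}\le Y_k\mathbf 1[k<\zeta]$, and $z_k=\mathbb EZ_k$ satisfies
$$z_{k+1}\le z_k-\frac{\alpha_k}{2\kappa}\mathbb E\big[\|\dot F(\beta_k)\|^2\mathbf 1[k<\zeta]\big]+\frac{C\sigma^2}2\alpha_k^2 .\tag{8}$$
By (3), with $c=1/(2\kappa\Lambda)$,
$$z_{k+1}\le(1-c\alpha_k)z_k+K\alpha_k^2 .\tag{9}$$
Iterating,
$$z_{m_j}\le z_me^{-c(t_{m_j}-t_m)}+K\sum_{i=m}^{m_j-1}\alpha_i^2e^{-c(t_{m_j}-t_{i+1})}.$$

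Once $2^{-j}\le c/2$, (1) gives $\alpha_i\le ea_j\exp(c(t_{m_j}-t_i)/2)$ for $i\le m_j$. Taking $i=m$ shows that the first term is $o(a_j)$. Applying the same bound to one factor $\alpha_i$ in each summand shows that the sum is $O(a_j)$. Since $\alpha_k\le ea_j$ for $k\ge m_j$, induction in (9) yields $z_k\le Ka_j$ for all $k\ge m_j$.

Now (7) follows from (4). For (6), sum (8) over the window and use (R) and $a_j\ell_j\ge1$. ∎

### 5.4 Exploration by a Change of Measure

The next lemma uses the idea behind support theorems for diffusions [19]. We reweight the noise so that it steers the run, and then bound the cost of the reweighting. Bounded weights allow this with only two moments.

**Lemma 4.** *There is $R_0$ with the following property. Let $R\ge R_0$, $a_j\le R^{-13}$ and $k\in I_j$, and let $y$ be $\mathcal F_k$-measurable. On the event $\max(\|\beta_k\|,\|y\|)\le R\sqrt{a_j}$,*
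$$\mathbb P\big[\|\beta_{k+L_j}-y\|<\sqrt{a_j}/R\ \big|\ \mathcal F_k\big]\ge\exp(-R^{13}).$$

*Proof.* Condition on $\mathcal F_k$, and write $a=a_j$ and $L=L_j$. Constants below do not depend on $R$, $j$ or $k$. With $0/0=0$, set
$$\eta_i=\frac{\xi_i}{\|\xi_i\|}-\mathbb E\Big[\frac{\xi_i}{\|\xi_i\|}\Bigm|\mathcal F_i\Big],\qquad H_i=\mathbb E[\xi_i\eta_i'\mid\mathcal F_i]=\mathbb E\Big[\frac{\xi_i\xi_i'}{\|\xi_i\|}\Bigm|\mathcal F_i\Big].$$
When $\beta_i\in B$, (E) and Cauchy-Schwarz give $H_i\succeq(s^2/\sigma)I$.

Let $d_i=\beta_i-y$, $\lambda=R^5$ and $r_1=\min(r_0/2,\,s^2/(4\sigma))$. Let $\nu$ be the first $i\ge k$ with $\|d_i\|>r_1/\lambda$. For large $R$, we have $\beta_i\in B$ whenever $k\le i<\nu$. Set $u_i=\lambda H_i^{-1}d_i$ for these $i$, and $u_i=0$ afterwards. Then $\|u_i\|\le1/4$.

Define $\tilde{\mathbb P}$ by the density $\prod_{i=k}^{k+L-1}(1+u_i'\eta_i)$. Each factor lies in $[1/2,3/2]$ and has conditional mean one. On $\{i<\nu\}$,
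$$\tilde{\mathbb E}[g_i\mid\mathcal F_i]=\dot F(\beta_i)+\lambda d_i,\qquad\tilde{\mathbb E}[\|g_i\|^2\mid\mathcal F_i]\le\tfrac32\sigma^2 .$$
Also $\|\dot F(\beta_i)\|\le C(\|d_i\|+R\sqrt a)$ and $a\le\alpha_i\le ea$. If $\lambda\ge3eC\kappa$, expanding the square gives
$$\tilde{\mathbb E}[\|d_{i+1}\|^2\mid\mathcal F_i]\le(1-\lambda a/\kappa)\|d_i\|^2+KR^2a^2\qquad\text{on }\{i<\nu\}.$$
Since $\|d_k\|^2\le4R^2a$ and $1\le La\le2$, it follows that
$$\tilde{\mathbb E}\|d_{i\wedge\nu}\|^2\le KR^2a\quad(k\le i\le k+L),\qquad\tilde{\mathbb E}\big[\|d_{k+L}\|^2\mathbf 1[k+L<\nu]\big]\le KR^2a/\lambda .$$
By Markov's inequality, the event $E$ in the statement satisfies
$$\tilde{\mathbb P}[E^c]\le KR^{12}a+KR^4/\lambda\le K/R\le1/2 .$$

Using $\log(1+x)\le x$, the relative entropy of $\tilde{\mathbb P}$ with respect to $\mathbb P$ is at most
$$\sum_i\tilde{\mathbb E}[u_i'\eta_i]=\sum_i\tilde{\mathbb E}\big[\mathbb E[(u_i'\eta_i)^2\mid\mathcal F_i]\big]\le4\sum_i\tilde{\mathbb E}\|u_i\|^2\le KR^{12}.$$
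Data processing on the partition $\{E,E^c\}$ gives $\tilde{\mathbb P}[E]\log(1/\mathbb P[E])\le KR^{12}+\log2$. The result follows for large $R_0$. ∎

We also need to exclude limits that are not minimizers. Results of this type go back to [9, 16]; see [6, 13, 17] for later versions. We include a proof because our $F$ need not have a Hessian or an active manifold.

**Lemma 5.** *If $0$ is not a local minimizer, then $\mathbb P[\beta_k\to0]=0$.*

*Proof.* For $\rho\le r_0$, start the gradient flow at a point of norm less than $\rho/2$ where $F<0$. By (3), the gradient norm stays bounded away from zero until the flow reaches norm $\rho$, so it does reach that norm. Crossing from radius $\rho/2$ to radius $\rho$ lowers $F$ by at least $\mu\rho^2/4$. Thus some $y$ with $\|y\|=\rho$ has $F(y)\le-\mu\rho^2/4$.

Fix a large $R$ and take $\rho=R\sqrt{a_j}$. Within distance $\sqrt{a_j}/R$ of $y$,
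$$F\le(2C-\mu R^2/4)a_j\le-eAa_j .$$
For large $j$, Lemma 4 therefore gives $\mathbb P[\zeta=\infty\mid\mathcal F_k]\le1-\exp(-R^{13})$ whenever $k\in I_j$ and $\|\beta_k\|\le R\sqrt{a_j}$. By Lévy's zero-one law, only finitely many windows contain such an index on $\{\zeta=\infty\}$.

By (6), the probability that $\zeta=\infty$ and window $j$ contains no such index is at most $2K/R^2$. Hence $\mathbb P[\zeta=\infty]\le2K/R^2$. Let $R\to\infty$, and then take a union over $m$. ∎

## 6 A Terminal Stopping Criterion

### 6.1 Statement of the Criterion

During window $j$, we use the gradients of the run to reconstruct $F$ on a small ball. We call this the $j$th *survey*. Set
$$w_j=\sqrt{a_j},\qquad b_j=\log(j+2),\qquad\rho_j=b_jw_j .$$
By (2), $\rho_j\to0$. Let $D_j$ be the ball of radius $\rho_j$ about $\beta_{m_j}$.

Tile $\mathbb R^p$ by half-open cubes of diameter $w_j$, with a vertex at $\beta_{m_j}$. The cubes meeting $D_j$ are the *cells*. Their number $Q_j$ is deterministic and at most $(2b_j\sqrt p+2)^p$. Put
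$$N_j=\left\lceil\frac{2j(j+1)\,Q_j\max(C_1,C_2)}{\delta a_j}\right\rceil .$$

A *visit* to a cell is an index $k\in[m_j,n_j)$ with $\beta_k$ in that cell. On each cell, let $\hat g_j$ be the average of $g_k$ over the first $N_j$ visits. The survey is *complete* if every cell has at least $N_j$ visits, all these averages have norm at most one, and $(C+1)w_j\le1/2$. For a complete survey, define
$$\hat F_j(\theta)=\int_0^1\hat g_j\big(\beta_{m_j}+u(\theta-\beta_{m_j})\big)'(\theta-\beta_{m_j})\,du\qquad(\theta\in D_j).$$
Finally, let $V=C_1+(1+C_2)C^2r^2$.

> **(SC-T)** Stop at the first $k$ for which some complete survey $j$ has $n_j\le k$, $2\rho_j\le r$, $\beta_k\in D_j$ and
> $$\inf_{\partial D_j}\hat F_j-\hat F_j(\beta_k)\ \ge\ \rho_j\Big[2(C+4)w_j+C\sqrt{20VS_k/\delta}\Big].$$
> Return $D_j$ for the smallest such $j$.

The left side estimates the depth of the well around the current iterate. The two terms on the right account for reconstruction error and for all future noise. The infimum is a Lipschitz function of finitely many cell averages, so (SC-T) defines a stopping time.

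### 6.2 False Positive Control

We first prove a lock-in estimate that requires only a barrier on a sphere.

**Lemma 6.** *Let $\tau$ be a stopping time. Let $h>0$ and a ball $D$ of radius $\rho\le r/2$ be $\mathcal F_\tau$-measurable. On the event that $\tau<\infty$, $\beta_\tau\in D$ and $\min_{\partial D}F\ge F(\beta_\tau)+h$, the minimum of $F$ over $D$ is attained in the interior, and*
$$\mathbb P[\beta_k\notin D\text{ for some }k\ge\tau\mid\mathcal F_\tau]\le10C^2\rho^2VS_\tau/h^2 .$$

*Proof.* The first claim is immediate. Since $D$ then contains a stationary point minimizing $F$ over $D$, we have $\|\dot F\|\le2C\rho$ on $D$ and $h\le2C\rho^2$. Also $\mathbb E\|\dot f(\theta,X)\|^2\le V$ on $D$.

Choose a continuously differentiable, piecewise quadratic $\phi$ that equals $0$ below $F(\beta_\tau)$ and $1$ above $F(\beta_\tau)+h$. Its derivative can be taken to lie in $[0,2/h]$ and to be $4/h^2$-Lipschitz. Let $U=\phi(F)$ on $D$ and $U=1$ elsewhere. On $\partial D$, $U=1$ and its gradient vanishes. The gradient of $U$ is therefore globally Lipschitz, with constant
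$$2C/h+16C^2\rho^2/h^2\le20C^2\rho^2/h^2 .$$
On $D$, this gradient is a nonnegative multiple of $\dot F$. Thus, for $k\ge\tau$ and $\beta_k\in D$,
$$\mathbb E[U(\beta_{k+1})\mid\mathcal F_k]\le U(\beta_k)+10C^2\rho^2V\alpha_k^2/h^2 .$$
Sum up to the exit time, using $U(\beta_\tau)=0$, $U\ge0$, and $U=1$ at exit. ∎

**Theorem 2.** *Assume (BCN) and (L1)–(L3). With probability at least $1-\delta$, either (SC-T) is never triggered, or it stops at a time $\tau$ and the returned ball contains a local minimizer and every $\beta_k$ with $k\ge\tau$. In the latter case, for all $k\ge\tau$,*
$$\|\beta_k-\beta_\tau\|\le r,\qquad\|\dot F(\beta_k)\|\le Cr,\qquad|F(\beta_k)-F(\beta_\tau)|\le Cr^2/2 .$$

*Proof.* Let $G_j$ be the supremum of $\|\dot F\|$ over the cells of survey $j$. It is $\mathcal F_{m_j}$-measurable. For each cell, sum $\xi_k$ over the first $N_j$ visits, or over all visits if there are fewer. Let $\mathcal A_j$ be the event that all these sums have norm at most $N_jw_j(1+G_j)$.

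Whether index $k$ enters a sum is determined by $\mathcal F_k$. Each sum therefore has second moment at most $N_j(C_1+C_2G_j^2)$ given $\mathcal F_{m_j}$. Chebyshev's inequality and a union bound give
$$\mathbb P[\mathcal A_j^c]\le\frac{Q_j\max(C_1,C_2)}{N_ja_j}\le\frac{\delta}{2j(j+1)} .\tag{10}$$

Suppose that $\mathcal A_j$ holds and the survey is complete. Then $\|\hat g_j-\dot F\|\le(C+1+G_j)w_j$ on the cells. It follows that $G_j\le3/2+G_j/2$, so $G_j\le3$. Integrating along rays,
$$|\hat F_j(\theta)-F(\theta)+F(\beta_{m_j})|\le(C+4)w_j\rho_j\qquad(\theta\in D_j).\tag{11}$$

At time $\tau$, consider the hypothesis of Lemma 6 for the returned ball, with $h=C\rho_j\sqrt{20VS_\tau/\delta}$. This is an event in $\mathcal F_\tau$. By (10) and (11), the probability of stopping while it fails is at most $\delta/2$. When it holds, the conditional probability of a later exit is at most $\delta/2$. The three inequalities follow because the ball has diameter at most $r$ and $F$ is minimized over it at an interior point. ∎

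### 6.3 Triggering

We now show that the run completes its surveys. We use the local setting of §5.3, including (E) and (R).

**Lemma 7.** *Suppose that $0$ is a local minimizer. Let $\mathcal G_j$ be the event that $\|\beta_{m_j}\|\le\rho_j/2$, $\mathcal A_j$ holds, and survey $j$ is complete. Then $\mathbb P[\zeta=\infty,\ \mathcal G_j^c]\to0$.*

*Proof.* Take $R=2b_j$ and $\pi_j=\exp(-R^{13})=2^{-o(j)}$. By (6), (7) and Markov's inequality, the following both hold on $\{\zeta=\infty\}$, except with probability $O(b_j^{-2})$:

- $\|\beta_{m_j}\|\le\rho_j/2$;
- at least $\ell_j/4$ indices $k\in I_j$ satisfy $\|\beta_k\|\le Rw_j$.

The first property places every cell center within $Rw_j$ of the origin. For large $j$, each cell contains the ball of radius $w_j/R$ about its center, and $a_j\le R^{-13}$.

Fix a cell, and let $J_k$ indicate that $\beta_{k+L_j}$ lies in it. When both properties hold, Lemma 4 gives
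$$\sum_{k\in I_j}\mathbb E[J_k\mid\mathcal F_k]\ge\pi_j\ell_j/4 .$$
The variables $J_k-\mathbb E[J_k\mid\mathcal F_k]$ are bounded by one and are orthogonal at lags of at least $L_j$. Their sum over $I_j$ has second moment at most $2L_j\ell_j$. By (2), the probability that this sum is below $-\pi_j\ell_j/8$ for some cell is at most
$$128\,Q_jL_j/(\pi_j^2\ell_j)=2^{-j+o(j)} .$$

Outside these exceptional events, each cell has at least $\pi_j\ell_j/8=2^{j-o(j)}/a_j$ visits. This exceeds $N_j$ for large $j$. Finally, $\mathbb P[\mathcal A_j^c]\to0$, and on $\mathcal A_j$ we have $\|\hat g_j\|\le G_j+w_j(1+G_j)$. This is eventually at most one, since $G_j\le C(2\rho_j+w_j)\to0$. ∎

**Theorem 3.** *Assume (BCN), (E), (R) and (L1)–(L3), and let $\tau$ be given by (SC-T).*

1. *Almost surely on the event that the iterates are bounded, $\tau<\infty$. In particular, $\tau<\infty$ almost surely if $F$ is coercive.*
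2. *Let $\alpha_k=\alpha_0(k+1)^{-\gamma}$ with $1/2<\gamma<1$. For each local minimizer $\theta^*$ there is $K$, independent of $r$ and $\delta$, such that for every fixed $\delta$,*
$$\lim_{r\to0}\mathbb P\big[\beta_k\to\theta^*,\ \tau>K(\delta r^2)^{-1/(2\gamma-1)}\big]=0 .$$

*Proof.* By Lemmas 1 and 5, almost every bounded run converges to one of countably many local minimizers. Fix one, translate it to $0$, and fix $m$. It suffices to work on $\{\zeta=\infty,\ \beta_k\to0\}$.

Let $c_0=\mu^2/(8C)$. Take $j$ large enough that $2\rho_j\le\min(r,r_0)$ and $4(C+4)/b_j\le c_0/4$. On $\mathcal G_j$, the sphere $\partial D_j$ lies in $B$ at distance at least $\rho_j/2$ from $0$. By (4), $F\ge c_0\rho_j^2$ there. Suppose that
$$k\ge n_j,\qquad\|\beta_k\|\le\frac{\mu\rho_j}{4C},\qquad C\sqrt{20VS_k/\delta}\le\frac{c_0\rho_j}2 .\tag{12}$$
Since $\mu\le C$, we have $\beta_k\in D_j$. Also $F(\beta_k)\le c_0\rho_j^2/4$. By (11), the inequality in (SC-T) holds, so $\tau\le k$.

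For fixed $j$, (12) holds for all large $k$ on $\{\beta_k\to0\}$. Letting $j\to\infty$ in Lemma 7 proves part 1.

For part 2, $n_j$ is the first $n$ with $t_n\ge2^j(2+\gamma\log(n+1))$. Since $t_n\asymp n^{1-\gamma}$, we get $n_j\asymp(j2^j)^{1/(1-\gamma)}$. Hence $\rho_{j+1}/\rho_j$ is bounded below.

Let $j=j(r)$ be the first index with $2\rho_j\le r$. As $r\to0$,
$$j\to\infty,\qquad\rho_j\ge cr,\qquad n_j\asymp(b_j/\rho_j)^{2/\gamma}=r^{-2/\gamma-o(1)} .$$
Take $k=\lfloor K(\delta r^2)^{-1/(2\gamma-1)}\rfloor$. The first requirement in (12) holds for small $r$, because $2\gamma-1<\gamma$. The third holds for large $K$, because $S_k\asymp k^{1-2\gamma}$ and $V\to C_1$. By (7), the second fails on $\{\zeta=\infty\}$ with probability $O(b_j^{-2})$. The events $\mathcal G_j$ do not depend on $r$, so Lemma 7 completes the proof. ∎

## 7 Limits of Terminal Stopping Criteria

Throughout this section, $M_k=\alpha_kI$ satisfies (L1) and (L2), and $\tau$ is any $(r,\delta)$-terminal criterion. By *Gaussian noise* we mean $f(\theta,X)=F(\theta)+X'\theta$ with $X\sim N(0,(C_1/p)I)$. This noise satisfies (E).

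We use the classical device of altering a function where it has not been queried [14].

**Lemma 8.** *Let $F$ and $\tilde F$, with Gaussian noise, satisfy (BCN) and have equal gradients outside a Borel set $\Gamma$. Suppose that $\tilde F$ has no stationary point in a closed set $\mathcal U$. For the run on $F$,*
$$\mathbb P\big[\tau<\infty,\ \{\theta:\|\theta-\beta_\tau\|\le r\}\subset\mathcal U,\ \beta_k\notin\Gamma\text{ for all }k\le\tau\big]\le\delta .$$

*Proof.* Drive both runs with the same randomness. On the stated event, they agree through time $\tau$ and stop together. By Lemma 1, the gradients of the run on $\tilde F$ tend to zero. That run therefore leaves every compact ball without stationary points, and its stop is a false positive. ∎

### 7.1 Necessity of the Condition on the Schedule

**Theorem 4.** *If (L3) fails, there are $\mu\in(0,C]$ and $K$ such that, for $F(\theta)=\mu\|\theta\|^2/2$ with Gaussian noise and any $\beta_0\ne0$,*
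$$\mathbb P[\tau<\infty]\le\delta+K/\|\beta_0\|^2 .$$

*Proof.* For some $T$, we have $\alpha_k\le Ke^{-t_k/T}$. Take $\mu=\min\{C,\,1/(2\alpha_0),\,1/(8T)\}$. Let $v=\beta_0/\|\beta_0\|$ and $\Pi_k=\prod_{i<k}(1-\mu\alpha_i)\ge e^{-2\mu t_k}$. Then
$$\frac{v'\beta_k}{\Pi_k}=\|\beta_0\|-\sum_{i<k}\frac{\alpha_iv'X_{i+1}}{\Pi_{i+1}} .$$
The martingale on the right has total variance at most
$$C_1\sum_i\alpha_i^2e^{4\mu t_{i+1}}\le K\sum_i\alpha_ie^{-t_i/(2T)}<\infty .$$
By Kolmogorov's inequality, $v'\beta_k>0$ for all $k$ with probability at least $1-K/\|\beta_0\|^2$.

Write $x=v'\theta$, and let $\eta>0$. Obtain $\tilde F$ by replacing the partial derivative $\mu x$ with
$$\mu\min\{\max(x,\eta),\ x+2r\}.$$
This function is convex and coercive, and its gradient is $\mu$-Lipschitz. Its only stationary point has $x=-2r$. Apply Lemma 8 with $\Gamma=\{x\le\eta\}$ and $\mathcal U=\{x\ge-r\}$, and let $\eta\downarrow0$. We obtain $\mathbb P[\tau<\infty,\ v'\beta_k>0\text{ for all }k]\le\delta$. ∎

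This quadratic is coercive and satisfies (E) and (R). Taking $\|\beta_0\|$ large completes the proof of Theorem 1. With zero noise, the same argument gives $\mathbb P[\tau<\infty]\le\delta$ for every schedule, so (E) cannot simply be omitted.

### 7.2 Optimality of the Triggering Time

The next proof hides rare large values in the noise, following Bahadur and Savage [2].

**Theorem 5.** *Let $\alpha_k=\alpha_0(k+1)^{-\gamma}$ with $1/2<\gamma<1$, and let $\delta\le1/32$. There is $c=c(\alpha_0,\gamma,C_1)>0$ with the following property. On every problem satisfying (BCN) with $C_1/2$ in place of $C_1$,*
$$\mathbb P[\tau\le n]<1/2\qquad\text{whenever}\qquad1\le n\le c(\delta r^2)^{-1/(2\gamma-1)} .$$

*Proof.* Put $\pi=8\delta/n$ and $J=\sqrt{C_1/(2\pi)}$, and fix a unit vector $v$. Add to each stochastic gradient an independent jump, equal to $Jv$ or $-Jv$ with probability $\pi/2$ each, and zero otherwise. The modified problem satisfies (BCN). For small $c$, we have $\alpha_{2n}J>2r$.

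With probability at least $1-8\delta\ge3/4$, the first $n$ steps contain no jump, and the two runs agree through time $n$. Independently, the next $n$ steps contain a jump with probability at least $1-e^{-8\delta}\ge7\delta$. For at least one of its two signs, the first such jump produces a step longer than $2r$. If $\tau\le n$, this is a false positive. Thus
$$\delta\ge\mathbb P[\tau\le n]\cdot\tfrac34\cdot7\delta\cdot\tfrac12 ,$$
so $\mathbb P[\tau\le n]\le8/21$. ∎

### 7.3 Dimension and Degenerate Minimizers

For $q\ge2$, let $F_q$ be the convex, coercive function with
$$F_q(0)=0,\qquad\dot F_q(\theta)=\mu\min(\|\theta\|,1)^{q-2}\theta .$$
It equals $\mu\|\theta\|^q/q$ on the unit ball. It satisfies (R) exactly when $q=2$.

**Theorem 6.** *For each $q\ge2$ there is $c_q>0$ such that the following holds. Let $p\ge2$, $0<\mu\le c_qC$ and $\beta_0\ne0$, and run SGD on $F_q$ with Gaussian noise.*

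1. *If $q=2$, then for every $n$,*
$$\mathbb P[\tau\le n]\le\delta+(n+1)\Big(\frac{\mu}{c_2C}\Big)^{(p-1)/2}.$$
2. *Suppose that $\mu\alpha_0\le1$ and $\varepsilon=(p-1)(q/2-1)-q>0$. There is $K=K(p,q,C_1,S_0)$ such that, for $r\le1/8$,*
$$\mathbb P[\tau<\infty]\le2\delta+Kr^\varepsilon .$$

Part 2 applies to every $q>2$ in sufficiently high dimension, and to $q=4$ when $p\ge6$. In these examples SGD converges almost surely to the unique minimizer, by Lemma 1.

*Proof.* We cut a descending channel into $F_q$, and then choose its direction at random.

*Constructing the channel.* Fix a unit vector $v$, and write $\theta=xv+y$ with $y\perp v$. Let $\chi$ be smooth and even. On $[0,\infty)$, take it to be nonincreasing, equal to one on $[0,1/2]$, and positive exactly on $[0,1)$. Let $0<\eta<R$, with $R\le1/4$ if $q>2$. Define
$$\vartheta=\sqrt{\frac\mu{c_qC}},\qquad\omega(x)=(x+\eta)_+^{q/2}\,\chi\Big(\frac x{2R}\Big),\qquad W(\theta)=\mu\,\omega(x)^2\chi\Big(\frac{\|y\|}{\vartheta\,\omega(x)}\Big),$$
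with $W=0$ where $\omega=0$.

On the slab where $\omega>0$, the derivatives of $\omega$ satisfy $|\dot\omega|+|\omega\ddot\omega|\le K_q$, where $K_q$ depends only on $q$. The Hessian of $W$ there has norm at most
$$K\mu\big(\dot\omega^2+|\omega\ddot\omega|+\vartheta^{-2}\big)\le K_qc_qC,$$
with $K$ absolute and $K_q$ enlarged. Both $W$ and its gradient vanish at the boundary of the slab, and $W$ is bounded. Since $\dot F_q$ is $(q-1)\mu$-Lipschitz, both $F_q$ and $\tilde F=F_q-W$ satisfy (BCN) for small $c_q$.

The function $\tilde F$ has no stationary point with $\|\theta\|\le R$. If $y\ne0$, its derivative in direction $y$ is positive, because $W$ is nonincreasing in $\|y\|$. If $y=0$, its derivative in direction $v$ is
$$\mu|x|^{q-2}x-\mu q(x+\eta)_+^{q-1}<0 .$$

The support of $W$ lies in $\{-\eta\le x\le2R,\ \|y\|\le\vartheta(x+\eta)^{q/2}\}$. As $\eta\downarrow0$, these sets decrease to
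$$\Gamma(v)=\{0\le x\le2R,\ \|y\|\le\vartheta x^{q/2}\}.$$
Lemma 8 gives
$$\mathbb P\big[\tau<\infty,\ \|\beta_\tau\|\le R-r,\ \beta_k\notin\Gamma(v)\text{ for all }k\le\tau\big]\le\delta .\tag{13}$$

We average (13) over $v$ uniform on the unit sphere. A cap of angular radius $\varphi\le\pi/2$ has normalized measure at most $(\sin\varphi)^{p-1}$. Almost surely, no iterate equals $0$.

*Part 1.* Each nonzero point belongs to $\Gamma(v)$ for a set of directions of measure at most $\vartheta^{p-1}$. Take a union bound over $\beta_0,\dots,\beta_n$, and let $R\to\infty$.

*Part 2.* Take $R=2r$. Since $\beta_k\to0$, terminality gives $\mathbb P[\tau<\infty,\ \|\beta_\tau\|>r]\le\delta$. It remains to bound the expected measure of directions $v$ for which the whole run meets $\Gamma(v)$. Every point of $\Gamma(v)$ has norm at most $8r$.

Fix $u\le8r$ and put $w=u^{q/2}$. Divide time into blocks, as follows. If a block starts at $i$, the next starts at the first $k$ with
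$$\Big\|\sum_{l=i}^{k-1}\alpha_lX_{l+1}\Big\|>w .$$
By orthogonality of martingale increments, the expected number of blocks is at most $1+C_1S_0/w^2$.

The recursion has the form $\beta_{l+1}=\lambda_l\beta_l-\alpha_lX_{l+1}$ with scalars $\lambda_l\in[0,1]$. Unrolling it from the start $i$ of a block gives the noise terms nondecreasing weights in $[0,1]$. By summation by parts, every iterate in the block is within $2w$ of the ray through $\beta_i$.

Suppose that such an iterate lies in $\Gamma(v)$ and has norm in $(u/2,u]$. It is then also within $w$ of the ray through $v$, so
$$\big\|v-\beta_i/\|\beta_i\|\big\|\le12w/u .$$
The expected measure of directions met in this shell is therefore at most
$$(1+C_1S_0u^{-q})\,(12u^{q/2-1})^{p-1}\le Ku^\varepsilon .$$
Sum over $u=8r\,2^{-l}$, $l\ge0$, and combine with (13). ∎

**Remark.** In Theorems 4 and 6, the two functions can be taken to agree near every iterate up to the stop. These bounds therefore persist if the criterion also receives fresh stochastic gradients, or exact values of $F$ and $\dot F$, at the iterates.

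## 8 Conclusion

Given only the BCN constants and a schedule satisfying (L1)–(L3), a run of SGD can certify that all its future iterates lie near a local minimizer. Among nonincreasing scalar Robbins-Monro schedules, (L3) is exactly what guarantees such a certificate on coercive problems satisfying (E) and (R). The criterion establishes what is possible and is not intended for large models. Theorem 6 shows that its poor dependence on dimension cannot be made polynomial on this class. Several questions remain.

1. What is the exact dependence on $p$ and $C/\mu$? We have not matched the exponent in Theorem 6.
2. Which degenerate minimizers can be certified in low dimension?
3. For $\alpha_k=c/(k+k_0)$, which individual minimizers can be certified? The threshold $2c\mu=1$ from classical asymptotic theory [3, 5] is a natural candidate.
4. Which additional assumptions permit terminal criteria on overparametrized models, where minimizers are not isolated?
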